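\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\st}{\mathsf{s}}
\newcommand{\en}{\mathsf{e}}
\newcommand{\Feps}{\mathbf{F}_{\varepsilon_0}}
\newcommand{\Fless}{\mathcal{F}_{<\varepsilon_0}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\fr}{\operatorname{frac}}
\newcommand{\ch}{\mathrel{\triangleright}}
\newcommand{\on}{\mathit{on}}
\newcommand{\off}{\mathit{off}}
\newcommand{\blank}{\square}

\title{Timeline-Based Planning over Dense Temporal Domains\\
beyond Simple Rules: a Middle Ground of Complexity $\Feps$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
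\maketitle

\begin{abstract}
In this paper, we study what makes timeline-based planning over dense time
undecidable, for finite timelines and under the future semantics of trigger
rules. The problem is known to be decidable for \emph{simple} trigger rules and
undecidable in general. We trace the difference to long \emph{chains} of tokens,
each meeting or overlapping the next. For arbitrary rules, we prove that it is
\textbf{decidable} whether there is a plan in which the chains of pending short
tokens, taken modulo the time unit, respect a given length bound. It follows that
ordinary future planning is decidable for \emph{hierarchical} domains. This
syntactic class contains all domains with simple trigger rules. It also lets a
rule constrain both endpoints of a short token, provided that such tokens are
arranged in levels, separated by pauses, and requested at most one time unit
ahead. Both problems are \textbf{$\Feps$-complete}, so Peano arithmetic proves the
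termination of no algorithm that solves them. Finally, we prove a
\textbf{dichotomy}: if the short tokens constrained at both endpoints take
designated values of a fixed qualitative domain and are requested at most one
time unit ahead, then future planning is decidable if and only if that domain
bounds the chains of tokens with those values.
\end{abstract}

\section{Introduction}

In this paper, we look for the source of undecidability in dense-time
timeline-based planning under the future semantics. \emph{Timeline-based planning}
(TP)~\cite{Mus94,CMOU16} describes a system by a set of state variables. A plan
gives each variable a timeline, that is, a sequence of tokens, each of which holds
one value for some time. The tokens must obey synchronization rules. A
\emph{trigger-less rule} asks once for tokens in given temporal relations. A
\emph{trigger rule} makes such a request for every token with a given value.

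Over discrete time, TP is \textbf{EXPSPACE}-complete~\cite{GMCO17}. Over dense
time it is undecidable, and it is \textbf{NP}-complete if all rules are
trigger-less~\cite{BMMPW20}. The search for decidable cases with trigger rules was
started by Bozzelli, Molinari, Montanari and Peron~\cite{BMMP18}. They proved
decidability under two restrictions: a requested token may not start before its
trigger (\emph{future semantics}), and its name may occur in only one interval
atom (\emph{simple rules}). Their proof is a reduction to model checking of timed
automata against Metric Temporal Logic (MTL) over finite words~\cite{OW07}. They
asked whether the second restriction can be dropped, and later showed that it
cannot~\cite{BMMP19}. Arbitrary rules have since been made decidable by a different,
\emph{strong minimal} semantics, which forces a rule to select the tokens closest
to its trigger~\cite{BMP19}.

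Simplicity is a severe restriction for a formalism based on intervals. A simple
rule cannot relate \emph{both} endpoints of a requested token to other tokens.
For instance, the rule
\begin{equation}\label{eq:example}
o[x=\mathit{observe}]\to\exists o'[x'=\mathit{link}].\;
\st(o')-\st(o)\in[0,1]\ \wedge\ \en(o')-\en(o)\in[1,\infty)
\end{equation}
is not simple. It asks that the window of each observation be covered, one period
later, by a single uninterrupted link.

In this paper, we show that such rules lead to undecidability only if the
requested tokens can form long chains, in which each token meets or overlaps the
next. All our results concern finite timelines and the future semantics.
\begin{itemize}
\item We attach to plans a number, the \emph{entanglement}. It measures chains,
modulo the time unit, among the tokens shorter than one unit that have been
requested at both endpoints and have not yet started. For \emph{arbitrary} rules,
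the existence of a plan of entanglement at most a given $b$ is decidable
(Theorem~\ref{th:upper}).
\item The ordinary future TP problem, with no restriction on plans, is therefore
decidable for a syntactic class of \emph{hierarchical} domains
(Theorem~\ref{th:hier}). These admit rules like~\eqref{eq:example} on variables
that are arranged in levels and pause between activities. The decidability theorem
of~\cite{BMMP18} is the case of zero levels.
\item Both problems are complete for the fast-growing class $\Feps$, the first one
already for $b=2$ (Theorem~\ref{th:hard}). In comparison, MTL satisfiability over
finite words is in $\mathbf{F}_{\omega^\omega}$~\cite{Sch16}. Hence no primitive
recursive, or even multiply recursive, reduction to it can yield our results.
\item Fix a qualitative domain and a set $S$ of its values. Allow any further
variables and rules, as long as the short tokens that trigger rules request at both
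endpoints have values in $S$ and are requested at most one unit ahead. The
resulting problem is decidable \emph{if and only if} the fixed domain bounds the
chains of tokens with values in $S$ (Theorem~\ref{th:dich}).
\end{itemize}

Our upper bound is a cut-and-paste argument on plans. It borrows from Ouaknine and
Worrell~\cite{OW07} and from Lasota and Walukiewicz~\cite{LW08} the idea of
sorting pending events by their fractional parts. Here we must keep track of
pending intervals, and we use iterated subword orders where they use a single one.
Our lower bound is a reduction from the priority channel systems of Haase, Schmitz
and Schnoebelen~\cite{HSS14}. It uses the familiar encoding of one configuration
per time window~\cite{OW07,BMMP18,BMMP19}. The closest result outside planning that we
know of is the $\Feps$-completeness of freeze LTL with tree-ordered attributes, due
to Decker and Thoma~\cite{DT16}, which concerns untimed data words. Recent
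decidable timed logics either use one clock~\cite{KMNP24} or exclude punctual
constraints~\cite{KMMP23}. Our rules may impose punctual constraints on two
endpoints at once.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} presents the TP framework and the new restrictions.
Section~\ref{sec:upper} proves decidability and the upper bounds, and
Section~\ref{sec:hard} proves the matching lower bound. Section~\ref{sec:undec}
proves the dichotomy and shows that the conditions defining hierarchical domains
are needed. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $\mathit{Intv}$ for the set of intervals of non-negative reals with
endpoints in $\mathbb N\cup\{\infty\}$, and $\fr(\tau)=\tau-\fl{\tau}$ for the
fractional part of a real $\tau$. Integers in inputs are written in binary.

\subsection{The TP problem}

We follow~\cite{BMMP18}, except that we write tokens with absolute times.

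\begin{definition}
A \emph{state variable} $x$ consists of a finite set $V_x$ of values, a transition
function $T_x:V_x\to 2^{V_x}$, and a duration function $D_x:V_x\to\mathit{Intv}$.
A \emph{token} of $x$ is a triple $a=(v,\st(a),\en(a))$ with $v\in V_x$,
$\st(a)\ge0$, and duration $\en(a)-\st(a)\in D_x(v)$. A \emph{timeline} of $x$ is a
non-empty finite sequence of tokens of $x$. Its first token starts at $0$, and each
further token starts where the previous one ends and has a value in $T_x(v)$, where
$v$ is the previous value.
\end{definition}

Distinct variables have disjoint sets of values. A \emph{multi-timeline} $\Pi$
consists of one timeline for each variable, and these may end at different times.
We identify tokens with triples, so that repetitions of a token of duration zero
count as one token. The \emph{events} of $\Pi$ are the reals at which some token
starts or ends. For an increasing map $g$ we put $g(a)=(v,g(\st(a)),g(\en(a)))$.
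In particular, $a+n$ is $a$ shifted by $n$.

\begin{definition}
The \emph{terms} of a token name $o$ are $\st(o)$ and $\en(o)$. An \emph{interval
atom} has the form $p-q\in I$, and a \emph{time-point atom} has the form $p-n\in I$
or $n-p\in I$, where $p,q$ are terms, $n\in\mathbb N$ and $I\in\mathit{Intv}$. A
\emph{statement} has the form
$\exists o_1[x_1=v_1]\cdots\exists o_m[x_m=v_m].\,\mathcal C$, where $\mathcal C$ is a
conjunction of atoms. \emph{Trigger rules} and \emph{trigger-less rules} have,
respectively, the forms
\[
o_0[x_0=v_0]\to\mathcal E_1\vee\dots\vee\mathcal E_r
\qquad\text{and}\qquad
\top\to\mathcal E_1\vee\dots\vee\mathcal E_r ,
\]
where the $\mathcal E_i$ are statements in which no name other than the
\emph{trigger} $o_0$ is free. A trigger rule is \emph{simple} if, in each
statement, every quantified name occurs in at most one interval atom. A
\emph{domain} $P=(SV,R)$ is a finite set of state variables with a finite set of rules.
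\end{definition}

\begin{definition}
An \emph{obligation} of $\Pi$ is a trigger-less rule, or a trigger rule together
with a token of $\Pi$ that has the value of its trigger. A \emph{match} $\mu$ for
it selects a statement of the rule and assigns to each name $o$ a token $\mu(o)$ of
$\Pi$ with the prescribed value, so that all atoms of the statement hold. For a
trigger rule, $\mu(o_0)$ must be the given token, and no $\mu(o)$ may start before
$\mu(o_0)$ starts. We call $\Pi$ a \emph{future plan} if every obligation has a match. A
\emph{justified plan} is a future plan with a choice of one match for each
obligation. The \emph{future TP problem} asks whether a given domain has a future plan.
\end{definition}

We write $\mu(p)$ for the value of the term $p$ under $\mu$. These values, for both
terms of every name, are the \emph{times of} $\mu$. We assume that, for every value
$v$, the set $R$ contains the redundant rule
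$o[x=v]\to\en(o)-\st(o)\in D_x(v)$. Let $N$ be the largest number of names in a
statement, the trigger included. Let $K$ be one plus twice the largest constant of
$P$, and let $L=2N(K+1)+1$. Every atom is a conjunction of inequalities
\begin{equation}\label{eq:ineq}
p-q<c\quad\text{or}\quad p-q\le c,\qquad c\in\mathbb Z,\ |c|\le K,
\end{equation}
where each of $p,q$ is a term or the constant $0$.

\subsection{Entanglement and hierarchical domains}

A token is \emph{short} if its duration is in $(0,1)$. A quantified name $o$ of a
statement is \emph{two-sided} if each of $\st(o)$ and $\en(o)$ occurs in an interval
atom together with another name. Simple trigger rules have no two-sided names.

\begin{definition}
We write $a\ch a'$ if $\st(a)<\st(a')\le\en(a)<\en(a')$, that is, if $a$ meets or
overlaps $a'$ in the sense of Allen~\cite{All83}. A \emph{chain} of length $m$ is a
sequence $a_1\ch\dots\ch a_m$. A \emph{chain modulo $1$} is a sequence of pairwise
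distinct tokens $a_1,\dots,a_m$ such that, for each $i<m$, we have
$a_i+n_i\ch a_{i+1}$ for some $n_i\in\mathbb Z$.
\end{definition}

Fix a justified plan. From now on, its \emph{matches} are the chosen ones. A
\emph{cut} is a real $t>0$ that is neither an integer nor an event. A match is
\emph{open} at $t$ if its rule is trigger-less or its trigger starts before $t$.
The \emph{frontier} $h_t(\mu)$ of such a match is the least integer $n>t$ such that
$[n,n+K]$ contains no time of $\mu$. It is non-decreasing in $t$. Each time of $\mu$
rules out at most $K+1$ integers, so $h_t(\mu)\le\fl t+L$. A term $p$ is \emph{near}
if $\mu(p)<h_t(\mu)$. Otherwise $\mu(p)>h_t(\mu)+K$, and $p$ is \emph{far}.

\begin{definition}
The \emph{agenda} $A_t$ is the set of short tokens $\mu(o)$ such that $\mu$ is open
at $t$, the name $o$ is two-sided, and $\mu(o)$ starts after $t$ and ends before
$h_t(\mu)$. The \emph{entanglement} of a justified plan is the largest length of a
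chain modulo $1$ contained in the agenda of some cut. The \emph{bounded-entanglement
problem} asks, given a domain $P$ and $b\in\mathbb N$, whether $P$ has a justified
plan of entanglement at most $b$.
\end{definition}

A bound on entanglement limits neither the duration of a plan, nor the number of
tokens per time unit, nor (if $b\ge1$) the size of the agendas. The next definition gives
syntactic conditions that imply such a bound. For a set $S$ of values, an
\emph{$S$-token} is a token with a value in $S$.

\begin{definition}\label{def:hier}
A domain is \emph{$S$-local} if every two-sided name $o$ of a trigger rule
satisfies one of the following conditions:
\begin{itemize}
\item the value $v$ of $o$ admits no short token, that is, $D_x(v)\cap(0,1)=\emptyset$;
\item the value of $o$ is in $S$, and the atoms of the statement, together with
$\st(o')\le\en(o')$ for all names $o'$, imply $\st(o)\le\en(o_0)+1$.
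\end{itemize}
A domain is \emph{hierarchical} if there are distinct variables $x_1,\dots,x_k$
with $k\ge0$ (the \emph{levels}) and a set $S$ of values of these variables such that:
\begin{enumerate}
\item[(H1)] the domain is $S$-local;
\item[(H2)] the levels admit no token of duration zero, and no value in $S$ has a
successor in $S$;
\item[(H3)] for $1<h\le k$ and every $v\in V_{x_h}\setminus S$, there is a set
$U\subseteq V_{x_{h-1}}\setminus S$ such that $R$ contains the rule
$o[x_h=v]\to\bigvee_{u\in U}\exists o'[x_{h-1}=u].\,\st(o')-\st(o)\in[0,0]$.
\end{enumerate}
\end{definition}

One may think of $S$-tokens as activities and of the other tokens of the levels as
pauses. Then (H2) says that activities on a level are separated by pauses, and (H3)
says that a pause on one level starts a pause on the level below. Trigger-less
rules are unrestricted, and the domain may have any number of variables besides
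the levels. A domain with simple trigger rules is hierarchical with $k=0$ and
$S=\emptyset$. Table~\ref{tab} collects the results.

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l}
Restriction & Future TP problem & Reference\\\hline
None & Undecidable & \cite{BMMP19}\\
Simple trigger rules & Decidable, non-primitive recursive & \cite{BMMP18}\\\hline
Any rules, entanglement $\le b$ ($b\ge2$) & $\Feps$-complete & Theorems \ref{th:upper}, \ref{th:hard}\\
Hierarchical domains & $\Feps$-complete & Theorems \ref{th:hier}, \ref{th:hard}\\
$S$-local, over a fixed qualitative domain & Decidable iff chains are bounded & Theorem \ref{th:dich}\\
Hierarchical, with $\en(o_0)+2$ in (H1) & Undecidable & Proposition \ref{pr:needed}
\end{tabular}
\caption{Known and new results under the future semantics.}\label{tab}
\end{table}

\section{Solving the future TP problem with bounded entanglement}\label{sec:upper}

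In this section, we bound the size of a smallest plan of entanglement at most $b$.
Subsection~\ref{sec:diagrams} deals with words equipped with arcs that form no long
chains. Subsection~\ref{sec:shorten} describes each cut by such a word, and shows
that the part of a plan between two comparable cuts can be removed.

\subsection{Iterated subword orders and arc diagrams}\label{sec:diagrams}

We use the fast-growing functions $F_\alpha$ and the classes of~\cite{Sch16}. Let
$\Fless$ be the set of functions computable in time bounded by a fixed iterate of
some $F_\alpha$ with $\alpha<\varepsilon_0$. The class $\Feps$ consists of the
problems decidable in time $F_{\varepsilon_0}(q(n))$ for some $q\in\Fless$, and
hardness refers to reductions in $\Fless$. The class is unchanged if a primitive
recursive function is applied to the time bound~\cite[Section~4]{Sch16}.

\paragraph{Iterated subword orders.}
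For a finite set $\Gamma$, let $\Gamma^{(0)}=\Gamma$, ordered by equality. Let
$\Gamma^{(h+1)}$ be the set of finite sequences over $\Gamma^{(h)}$, where $u\le u'$
if $u$ is dominated, entry by entry, by a subsequence of $u'$. The \emph{norm}
$\|u\|$ is the largest length of a sequence occurring in $u$ at any level. A sequence
$u_1,u_2,\dots$ is \emph{bad} if there are no $i<j$ with $u_i\le u_j$.

\begin{theorem}[\cite{SS11}, {\cite[Section~4]{HSS14}}]\label{th:length}
There is a primitive recursive function $q$ such that every bad sequence
$u_1,u_2,\dots$ in $\Gamma^{(h)}$ with $\|u_i\|\le c\cdot i$ for all $i$ has length
at most $F_{\varepsilon_0}(q(|\Gamma|+h+c))$.
\end{theorem}

This is the length function theorem for orders built from finite sets by sums,
products and Kleene stars, applied to $\Gamma^{(h)}$, whose maximal order type is
below a tower of $2h+1$ copies of $\omega$. We need it only for the complexity bound.
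For decidability, it is enough that the tree of these bad sequences is finite, by
Higman's lemma~\cite{Hig52} and K\H{o}nig's lemma, so that its height is computable.

\paragraph{Arc diagrams.}
Let $\Sigma$ and $\Lambda$ be finite sets. A \emph{diagram} is a word
$w\in\Sigma^*$ with a set of \emph{arcs} $(i,j,\lambda)$, where $1\le i<j\le|w|$ and
$\lambda\in\Lambda$. This arc \emph{covers} the gap between positions $r$ and $r+1$
if $i\le r<j$. The \emph{depth} of the diagram is the largest number of arcs
covering one gap. Chains of arcs are defined as for tokens, with $i$ as the start
and $j$ as the end. An \emph{embedding} between diagrams is a strictly increasing
map on positions that preserves letters and sends each arc to an arc with the same label.

\begin{proposition}\label{pr:code}
Let $\Theta$ be the power set of
$\{1,\dots,b\}\times\{\mathrm{left},\mathrm{right}\}\times\Lambda$. To every diagram
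$\mathcal D$ of depth at most $d$ with no chain longer than $b$, one can assign
$\mathrm{code}(\mathcal D)\in(\Sigma\times\Theta^d)^{(d+1)}$, of norm at most the
number of positions of $\mathcal D$, so that
$\mathrm{code}(\mathcal D)\le\mathrm{code}(\mathcal D')$ implies that $\mathcal D$
embeds in $\mathcal D'$.
\end{proposition}

\begin{proof}
We use induction on $d$, for all $\Sigma$ at once. If $d=0$ there are no arcs, and
the code is the word itself.

Let $d>0$. Split the word into non-empty \emph{blocks} at the gaps that no arc
covers. In each block, consider the intervals $[i,j]$ of its arcs, and select one
arc for each interval that is maximal under inclusion. When the selected arcs are
sorted by left endpoint, both their left and their right endpoints increase
strictly. They cover all gaps of the block, so each starts no later than the
previous one ends. Thus they form a chain, and there are at most $b$ of them.

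Attach to every position a \emph{tag} in $\Theta$. If the $r$-th selected arc of a block is
$(i,j,\lambda)$, the tag of $i$ contains $(r,\mathrm{left},\lambda)$ and the tag of
$j$ contains $(r,\mathrm{right},\lambda)$. Tags contain nothing else. Now delete the
selected arcs. Each block becomes a diagram over $\Sigma\times\Theta$ of depth at
most $d-1$, with no chain longer than $b$. Let $\mathrm{code}(\mathcal D)$ be the
sequence of the codes of these diagrams. The bound on the norm is immediate.

Suppose that $\mathrm{code}(\mathcal D)\le\mathrm{code}(\mathcal D')$. By induction,
the blocks of $\mathcal D$ embed, in order, in distinct blocks of $\mathcal D'$,
preserving letters, tags and unselected arcs. Within a block, the entries
$(r,\mathrm{left},\lambda)$ and $(r,\mathrm{right},\lambda)$ occur only at the
endpoints of the $r$-th selected arc. Hence selected arcs are preserved as well.
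\end{proof}

\subsection{Shortening a plan}\label{sec:shorten}

Fix a domain $P=(SV,R)$ with arbitrary rules, and a justified plan $\Pi$ of $P$.

\paragraph{The information at a cut.}
The \emph{zones} at a cut $t$ are the points $\fl t+1,\dots,\fl t+L$ and the open
intervals into which these points and $t$ divide the real line. We number them from
left to right. The \emph{profile} of a token at $t$ consists of its value, the
numbers of the zones of its start and of its end, and a bit telling whether its
duration is zero. A token $a$ is
\begin{itemize}
\item \emph{crossing} if its endpoints lie in different zones;
\item \emph{current} if $\st(a)<t<\en(a)$, in which case it is crossing;
\item \emph{internal} if it has positive duration and lies in one bounded zone, in
which case it is short.
\end{itemize}
Of two tokens on one timeline, one ends no later than the other starts. Therefore
\begin{equation}\label{eq:unique}
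\text{a crossing token is the only token with its profile.}
\end{equation}

The \emph{type} of a match $\mu$ open at $t$ consists of its rule and statement,
the number $h_t(\mu)-\fl t$, and the profile of $\mu(o)$ for each name $o$. Since
$h_t(\mu)\le\fl t+L$, the type determines which terms are near. The \emph{header} of
$t$ consists of $\min(\fl t,K)$, the set of profiles of current tokens, and the set
of types of open matches. A \emph{mark} at $t$ is a triple $(\tau,\eta,\pi)$, with
$\eta\in\{\st,\en\}$, such that some open match $\mu$ has a near term $\eta(o)$ with
$\tau=\mu(\eta(o))>t$, and $\pi$ is the profile of $\mu(o)$.

A \emph{warp} is an increasing bijection $g$ of $\mathbb R$ such that
$g(\mathbb Z)=\mathbb Z$ and $g(\tau+1)=g(\tau)+1$ for all $\tau$. Warps and their
inverses preserve the comparisons of $\tau-\tau'$ with integers. Hence they preserve
shortness and chains modulo $1$. If $g(t)=t'$, then $g$ maps each zone at $t$ onto
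the zone at $t'$ with the same number.

\begin{definition}\label{def:prec}
For cuts $t$ and $t'$, we write $t\preceq t'$ if they have the same header and
there is a warp $g$ with $g(t)=t'$ such that:
\begin{enumerate}
\item[(i)] if $(\tau,\eta,\pi)$ is a mark at $t$, then $(g(\tau),\eta,\pi)$ is a mark at $t'$;
\item[(ii)] if $a\in A_t$ is internal, then $g(a)\in A_{t'}$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{pr:splice}
Let $t<t'$ be cuts with an event between them, and let $t\preceq t'$. Then $P$ has a
justified plan $\hat\Pi$ with fewer events than $\Pi$ and no greater entanglement.
\end{proposition}

\begin{proof}
Let $g$ be as in Definition~\ref{def:prec}, and let $f=g^{-1}$.

\emph{The timelines.} Since the headers agree, a variable has a current token at $t$
exactly when it has one at $t'$, and then the two tokens have the same value. A
timeline with no current token ends before $t$, and we keep it. For any other
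timeline, let $c$ and $c'$ be its current tokens at $t$ and $t'$, with value $v$. We
keep the tokens before $c$, continue with the \emph{merged} token
$(v,\st(c),f(\en(c')))$, and finish with the images under $f$ of the tokens after $c'$.

This defines $\hat\Pi$, and the transition functions are respected. The events
between $t$ and $t'$ have been removed, and no event has been added. For a token
$a'$ of $\Pi$ that ends after $t'$, let $\varphi(a')$ be its counterpart in
$\hat\Pi$: the merged token if $a'$ is current at $t'$, and $f(a')$ otherwise. We
now give a match for every obligation of $\hat\Pi$. This also establishes the
duration constraints, because they are among the rules.

\emph{Triggers that start after $t$.} Such a trigger is $f(a')$ for a token $a'$
that starts after $t'$. Let $\nu$ be the match of $a'$ for the rule in question. By
the future semantics, all tokens of $\nu$ start after $t'$, so $f\circ\nu$ assigns
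tokens of $\hat\Pi$. It satisfies the same interval atoms as $\nu$, and it respects the future
semantics. If $\fl t<K$, then $\fl{t'}=\fl t$, so $f(0)=0$ and the time-point atoms
are preserved. Otherwise, all times of $\nu$ and of $f\circ\nu$ exceed $K$, and these
atoms are again preserved. So $f\circ\nu$ is a match.

\emph{The other obligations.} These correspond one-to-one to the matches $\mu$ of
$\Pi$ that are open at $t$. Fix such a $\mu$, let $n=h_t(\mu)$, and choose a match
$\mu'$ that is open at $t'$ and has the same type. Then $h_{t'}(\mu')=g(n)$, and the
same terms are near for $\mu$ at $t$ and for $\mu'$ at $t'$. For each name $o$, put
$a=\mu(o)$ and $a'=\mu'(o)$, and define $\hat\mu(o)$ by the first case that applies.
\begin{enumerate}
\item[(a)] If $a$ ends before $t$, let $\hat\mu(o)=a$.
\item[(b)] If $\st(o)$ is far or $a$ is crossing, let $\hat\mu(o)=\varphi(a')$.
We check that $\hat\mu(p)=\mu(p)$ for every near term $p$ of $o$. If there is such a
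term, then $a$ is crossing. If $\mu(p)<t$, then $p=\st(o)$, the tokens $a$ and $a'$
are current at $t$ and $t'$ respectively, and the merged token starts where $a$
does. If $\mu(p)>t$, then $p$ gives a mark. By~(i) and~\eqref{eq:unique}, the image
of this mark comes from $a'$, so $\mu'(p)=g(\mu(p))$.
\end{enumerate}
In the remaining cases, $a$ lies in one bounded zone, both terms of $o$ are near,
and $o$ is not the trigger.
\begin{enumerate}
\item[(c)] If $a$ is internal and $o$ is two-sided, then $a\in A_t$. By~(ii),
$g(a)\in A_{t'}$, so $a=\varphi(g(a))$ is a token of $\hat\Pi$. Let $\hat\mu(o)=a$.
\item[(d)] Otherwise, choose a term $\eta(o)$ of $o$. If $a$ is internal, then $o$ is
not two-sided, and we make the choice so that the other term of $o$ shares no
interval atom with another name. We then call that other term \emph{loose}. By~(i),
$\Pi$ has a token $a''$ whose profile at $t'$ is that of $a$ at $t$ and which
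satisfies $\eta(a'')=g(\eta(a))$. Let $\hat\mu(o)=f(a'')$. If $a$ has duration zero,
this token is $a$ itself.
\end{enumerate}
The assignment $\hat\mu$ respects values. It sends the trigger, if there is one, to
the old trigger token or to its merged version. Moreover:
\begin{enumerate}
\item[(N)] A near term that is not loose keeps its time. A loose term stays in its
zone, and its token stays short.
\item[(F)] A far term $p$ has $\hat\mu(p)=f(\mu'(p))>n+K$.
\end{enumerate}

Consider an inequality~\eqref{eq:ineq} that comes from an atom of the statement. It
holds under both $\mu$ and $\mu'$, and we show that it holds under $\hat\mu$.
\begin{itemize}
\item If $p$ and $q$ are both far, this follows from (F), because $f$ is a warp.
\item If one is far and the other is near or $0$, then under $\mu$ and $\hat\mu$ the
difference $p-q$ has the same sign and absolute value greater than $K$.
\item If one is near and the other is $0$, then by (N) the term compares with every
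integer in the same way under $\mu$ and $\hat\mu$.
\item If both are near, the difference is unchanged unless one of them is loose. In
that case they are terms of the same name, whose token is short under both $\mu$ and
$\hat\mu$. So the difference compares with every integer in the same way.
\end{itemize}
Finally, each $\hat\mu(o)$ starts either after $t$ or together with $\mu(o)$, and the
trigger keeps its start, which is before $t$. So $\hat\mu$ respects the future
semantics and is a match.

\emph{Entanglement.} Let $u$ be a cut of $\hat\Pi$, with agenda $\hat A_u$. It
suffices to prove that $\hat A_u\subseteq A_u$ if $u\le t$, and that
$g(\hat A_u)\subseteq A_{g(u)}$ if $u>t$. In these cases $u$ and $g(u)$, respectively,
are cuts of $\Pi$. We use the fact that moving a time of a match within an open
interval between consecutive integers changes none of its frontiers.

Let $u\le t$. A token $a\in\hat A_u$ has the form $\hat\mu(o)$, where $\mu$ is open at
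$u$ and $o$ is two-sided. With $n=h_t(\mu)$ as above, (N) and (F) give
$h_u(\hat\mu)=h_u(\mu)\le n$. Thus both terms of $o$ are near at $t$, and neither is
loose. Hence $a=\mu(o)\in A_u$.

Let $u>t$ and $u'=g(u)$. If $a\in\hat A_u$ comes from a match $f\circ\nu$, then $\nu$
puts $g(a)$ in $A_{u'}$. Suppose instead that it comes from a match $\hat\mu$, as
$a=\hat\mu(o)$ with $o$ two-sided. For each term $p$, the times $g(\hat\mu(p))$ and
$\mu'(p)$ are both below $t'$, or lie in the same bounded zone at $t'$, or are equal.
Hence $g(h_u(\hat\mu))=h_{u'}(\mu')$. Since $a$ is short and starts after $t$, it was
defined in case (b) or (c). In case (b), $g(a)=\mu'(o)$, and $\mu'$ puts this token
in $A_{u'}$. In case (c), $g(a)$ belongs to $A_{t'}$ and starts after $u'$. Open
matches stay open and frontiers do not decrease, so again $g(a)\in A_{u'}$.
\end{proof}

\paragraph{Encoding of cuts by diagrams.}
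We attach a diagram $\mathcal D_t$ to each cut $t$. Its positions are $0$, $\fr(t)$,
and the fractional parts of the times of the marks, in increasing order. The letter
at position $\xi$ consists of the header of $t$, two bits telling whether $\xi=0$ and
whether $\xi=\fr(t)$, and the set of pairs $(\eta,\pi)$ such that some mark
$(\tau,\eta,\pi)$ has $\fr(\tau)=\xi$. Each internal token $a\in A_t$ gives an arc
from $\fr(\st(a))$ to $\fr(\en(a))$, labelled by the profile of $a$. Letters and
labels range over finite sets that depend only on $P$ and have size elementary in $|P|$.

\begin{proposition}\label{pr:snapshot}
If $\Pi$ has entanglement at most $b$, then $\mathcal D_t$ has depth at most
$L\cdot|SV|$ and no chain longer than $b$. If exactly $i$ events precede $t$, then
$\mathcal D_t$ has at most $6N|R|\cdot i$ positions. If $\mathcal D_t$ embeds in
$\mathcal D_{t'}$, then $t\preceq t'$.
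\end{proposition}

\begin{proof}
Internal tokens lie in $L$ unit intervals. For each of these intervals and each
variable, at most one token gives an arc that covers a given gap. This bounds the
depth. A chain of arcs comes from a chain modulo $1$ in $A_t$ of the same length.

At each event, at most two tokens with a given value start: one of duration zero and
one of positive duration. So each rule has at most $2i$ open matches, and there are
at most $2+4N|R|i\le 6N|R|i$ positions.

An embedding makes the headers equal, and it maps $0$ to $0$ and $\fr(t)$ to
$\fr(t')$. Extend it to an increasing bijection $\gamma$ of $[0,1)$, and put
$g(\fl t+j+\xi)=\fl{t'}+j+\gamma(\xi)$ for $j\in\mathbb Z$ and $\xi\in[0,1)$. This is
a warp with $g(t)=t'$. For a mark $(\tau,\eta,\pi)$, the pair $(\eta,\pi)$ determines
$\fl\tau-\fl t$, so preservation of letters gives~(i). In the same way, an internal
token is determined by its labelled arc, so preservation of arcs gives~(ii).
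\end{proof}

\paragraph{Conclusion of the construction.}
We can now prove the two main results of this section.

\begin{theorem}\label{th:upper}
The bounded-entanglement problem is decidable for domains with arbitrary rules, and
it belongs to $\Feps$.
\end{theorem}

\begin{proof}
Among the justified plans of entanglement at most $b$, if there are any, take one
with the least number $E$ of events. For $1\le i<E$, choose a cut $t_i$ between the
$i$-th event and the next one. By Propositions~\ref{pr:splice} and~\ref{pr:snapshot},
$\mathcal D_{t_i}$ does not embed in $\mathcal D_{t_j}$ for $i<j$. Apply
Proposition~\ref{pr:code} with $d=L\cdot|SV|$. The codes of these diagrams form a bad
sequence whose $i$-th element has norm at most $6N|R|i$. Theorem~\ref{th:length} now
gives $E\le F_{\varepsilon_0}(q'(|P|+b))$ for a fixed primitive recursive $q'$.

Each timeline has fewer than $E$ tokens of positive duration. By removing cycles, a
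maximal run of tokens of duration zero on the timeline of $x$ can be reduced to length at most
$(|V_x|+1)^2$, keeping its first value, its last value and its set of values. This
does not change the set of tokens. So the lengths of the timelines are bounded as well.

The algorithm enumerates all sequences of values within these bounds that respect
the transition functions, and all choices of statements and of token positions for the
matches. For each candidate, it checks whether there are times that make it a
justified plan of entanglement at most $b$. This condition is a first-order sentence
over $(\mathbb R,+,<,\mathbb Z)$. That theory has a primitive recursive decision
procedure~\cite{Wei99}, so the total time is primitive recursive in the input size and
the bound on $E$.
\end{proof}

\begin{proposition}\label{pr:local}
Let $P$ be $S$-local. If a justified plan of $P$ has no chain of $S$-tokens longer
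than $c$, then its entanglement is at most $(c+1)(N|R|+|SV|+1)$.
\end{proposition}

\begin{proof}
Fix a cut $t$. Call $a\in A_t$ \emph{exceptional} if $\st(a)<t+1<\en(a)$, or if $a$ is
used by a match whose rule is trigger-less or whose trigger is current. Each rule has
at most one such match, so at most $X=N|R|+|SV|$ tokens are exceptional.

Any other $a\in A_t$ is short and is requested, through a two-sided name, by a trigger
that ends before $t$. By locality, it is an $S$-token and starts before $t+1$. Thus it
lies in $(t,t+1]$. For two such tokens, $a+n\ch a'$ implies
$-1<\st(a')-\en(a)\le n<\st(a')-\st(a)<1$, so $n=0$. A chain modulo $1$ in $A_t$ therefore
consists of at most $X$ exceptional tokens and at most $X+1$ chains of $S$-tokens.
\end{proof}

\begin{theorem}\label{th:hier}
The future TP problem for hierarchical domains is decidable and belongs to $\Feps$.
\end{theorem}

\begin{proof}
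Let $a\ch a'$ be $S$-tokens of a future plan, where $a$ is on level $h$ and is not the
last token of its timeline. By (H2), the next token of $x_h$ is not an $S$-token. By
(H3), each of $x_h,\dots,x_1$ then has a token that starts at $\en(a)$ and is not an
$S$-token, and these tokens have positive duration. Since $a'$ covers the times just
after $\en(a)$, its level is greater than $h$.

So levels increase strictly along a chain of $S$-tokens, except possibly after the at most
$k$ tokens that are last on their timelines. Such a chain has length at most
$k(k+1)$. Proposition~\ref{pr:local} gives a polynomial bound on the entanglement of
all justified plans, and Theorem~\ref{th:upper} applies.
\end{proof}

\section{$\Feps$-hardness of future TP for hierarchical domains}\label{sec:hard}

In this section, we prove that the upper bounds above are optimal.

\begin{theorem}\label{th:hard}
The future TP problem for hierarchical domains is $\Feps$-hard. So is the
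bounded-entanglement problem, for every fixed $b\ge2$.
\end{theorem}

We reduce from reachability in \emph{priority channel systems}~\cite{HSS14}. Such a
system $C$ has finitely many control states, $m$ FIFO channels, and messages
$1,\dots,d$, where each message is its own \emph{priority}. A transition changes the
state and either appends a given message to a given channel or removes a given message
from the head of a given channel. In addition, a message can be \emph{superseded}, that
is, deleted, whenever the next message in its channel has at least the same priority.

For words over an alphabet with priorities, write $w\sqsubseteq w'$ if
$w=\sigma_1\cdots\sigma_j$ and $w'=z_1\sigma_1\cdots z_j\sigma_j$, where no letter of
$z_i$ has higher priority than $\sigma_i$. A channel content $w$ can be obtained from
$w'$ by superseding exactly when $w\sqsubseteq w'$~\cite[Lemma~3.3]{HSS14}. We extend
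$\sqsubseteq$ to tuples componentwise.

Given states $q_0\ne q_f$, we say that $C$ \emph{halts} if it has a run from $q_0$ to
$q_f$ that starts and ends with empty channels. Deciding this is
$\Feps$-hard~\cite[Section~5]{HSS14}. (Requiring empty channels loses nothing: the
source contents can be written first, and the target contents can be read last.)
Theorem~\ref{th:hard} follows from the next proposition.

\begin{proposition}\label{pr:hard}
From $C$ one can construct in polynomial time a hierarchical domain $P$ with the
following properties. If $P$ has a future plan, then $C$ halts. If $C$ halts, then $P$
has a justified plan of entanglement at most $2$.
\end{proposition}

A plan will spell a run of $C$ backwards, with one transition per time unit. Superseded
messages then appear as inserted tokens, and the levels control their priorities.

\paragraph{Encoding of runs.}
Add to the messages a blank $\blank$ and a separator $\$$, both of priority $0$, and an
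end marker $\#$ of priority $d$. A \emph{line} is a word $u=u_1\$u_2\$\cdots u_m\$\#$
with $u_c\in\{\blank,1,\dots,d\}^*$. Its \emph{content} $[u]$ is the tuple of the words
$u_c$ with the blanks erased. Lines have two properties.
\begin{enumerate}
\item[(L1)] If $u\sqsubseteq u'$ are lines, then $[u]\sqsubseteq[u']$. Indeed, the form
of lines excludes inserting $\$$ or $\#$, and it excludes inserting anything just before
$\#$. So only blanks are inserted before a blank or a separator.
\item[(L2)] If $[u]\sqsubseteq W$, there is a line $u'$ with $u\sqsubseteq u'$ and
$[u']=W$ in which every $u'_c$ begins with a blank. To obtain it, insert each missing
factor $z_i$ just before $\sigma_i$, and insert a blank at the beginning of each channel.
\end{enumerate}

A \emph{row} for a transition $\delta$ is a word of pairs of letters whose two
components, the \emph{input} $u$ and the \emph{output} $w$, are lines that differ in
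exactly one position, as follows.
\begin{itemize}
\item If $\delta$ appends $\sigma$ to channel $c$, then the last message in $u_c$ is
$\sigma$, and it is replaced by a blank.
\item If $\delta$ removes $\sigma$ from channel $c$, then a blank of $u_c$ that precedes
all messages of $u_c$ is replaced by $\sigma$.
\end{itemize}
Thus $\delta$ leads from the content $[w]$ to the content $[u]$. A \emph{script} is a
concatenation of rows $(u^1,w^1)\cdots(u^n,w^n)$, for transitions
$\delta_1,\dots,\delta_n$, such that $\delta_n\cdots\delta_1$ is a path from $q_0$ to
$q_f$ and the contents $[u^1]$ and $[w^n]$ are empty. It is \emph{sound} if
$w^r\sqsubseteq u^{r+1}$ for all $r<n$.

By (L1), a sound script, read backwards, gives a halting run. Conversely, a halting run
begins and ends with a transition, because superseding neither applies to an empty
channel nor empties one. Going backwards through the run and using (L2) between
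consecutive transitions gives a sound script. So $C$ halts if and only if a sound
script exists.

\paragraph{Encoding of scripts by timelines.}
Scripts are recognized by a nondeterministic finite automaton of polynomial size. We may
assume that it has one initial state and one accepting state, that no edge leaves the
accepting state, and that each edge tells whether it reads a position of the last row.

Let $y$ be a variable whose values are the edges of this automaton, with durations in
$(0,\infty)$. The successors of an edge are the edges that leave its target. Each token
of $y$ thus has an input letter and an output letter. Let $z$ be a variable with one
value, which is its own successor and has duration exactly $1$. The domain $P_C$ has
the variables $y$ and $z$ and the following rules. A request for a token with some
property stands for a disjunction over the values with that property.
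\begin{enumerate}
\item[(C1)] Three trigger-less rules ask for a token of $y$ that leaves the initial state
and starts at time $0$, for one that enters the accepting state, and for one that has
input $\#$ and ends at time $1$.
\item[(C2)] For every token $a$ of $y$ with input $\#$, a token of $z$ starts at $\en(a)$.
\item[(C3)] For every token $a$ of $y$ outside the last row, some token of $y$ ends at
$\en(a)+1$ and has the output of $a$ as its input.
\end{enumerate}
These rules have no two-sided names.

\begin{claim}\label{cl:script}
In every future plan of $P_C$, the timeline of $y$ spells a script whose $r$-th row
occupies $[r-1,r]$. For every token $a$ of $y$ outside the last row, the interval of
$a+1$ is a union of tokens of $y$, and the input of the last of these is the output of $a$.
\end{claim}

Indeed, $y$ spells a script by (C1), and by (C2) its rows end at distinct positive
integers. The first row ends at $1$ by (C1). If row $r$ ends at $r$ and is not the last,
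then row $r+1$ ends at $r+1$ by (C3). The second assertion follows by applying (C3) to
$a$ and to its predecessor in the row, if there is one.

We call the tokens of $y$ within $a+1$, except for the last one, the \emph{intruders} of
$a$. The script is sound if no intruder of a token $a$ has an input of higher priority
than the output of $a$.

\begin{proof}[Proof of Proposition~\ref{pr:hard}]
We extend $P_C$ with levels $x_1,\dots,x_d$. The variable $x_h$ has the values $\on_h$
and $\off_h$, with durations in $(0,\infty)$, and every succession is allowed except
$\on_h$ after $\on_h$. Let $S=\{\on_1,\dots,\on_d\}$. For $1\le h\le d$ we add the
following rules.
\begin{enumerate}
\item[(C4)] For every token $a$ of $y$ whose input has priority at least $h$, a token of
$x_h$ starts at $\en(a)$.
\item[(C5)] For every value $v$ of $y$ outside the last row whose output has priority $h-1$,
\[
o_0[y=v]\to\exists o[x_h=\on_h].\;
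\st(o)-\st(o_0)\in[0,1]\ \wedge\ \en(o)-\en(o_0)\in[1,\infty).
\]
\item[(C6)] If $h>1$, every token with value $\off_h$ starts together with a token with
value $\off_{h-1}$.
\end{enumerate}
The only two-sided names are those of (C5), so the resulting domain $P$ is hierarchical.

Consider a future plan of $P$, and let $c$ be an intruder of $a$. If the output of $a$
has priority $d$, there is nothing to check. Suppose that it has priority $h-1<d$. By
(C5), $\en(c)$ lies in the interior of a token of $x_h$, so no token of $x_h$ starts
there. By (C4), the input of $c$ has priority less than $h$. Hence the script is sound,
and $C$ halts.

Conversely, take a sound script with $n$ rows. Place the first row in $[0,1]$. Once row
$r$ is placed, write $w^r=\sigma_1\cdots\sigma_j$ and
$u^{r+1}=z_1\sigma_1\cdots z_j\sigma_j$ as in the definition of $\sqsubseteq$. If $a$ is
the token with output $\sigma_i$, divide $a+1$ among the letters of $z_i\sigma_i$. Let
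$z$ run until time $n+1$. Then (C1)--(C3) hold.

Give $x_h$ a token $\off_h$ for each token of $y$ of input priority at least $h$, a token
$\on_h$ for each maximal run of tokens of $y$ of input priority less than $h$, and a
final token $\off_h$ on $[n,n+1]$. Then (C4) and (C6) hold. Since $\#$ has priority $d$,
every $S$-token is contained in an interval $[r,r+1)$ with $r\in\mathbb N$. If $a$
triggers (C5), then all tokens of $y$ within $a+1$ have input priority less than $h$.
They lie in one token $\on_h$, which belongs to the row after that of $a$. So (C5) holds.

It remains to bound the entanglement, for any choice of matches. First, no two
$S$-tokens satisfy $a\ch a'$. To see this, let $h$ and $h'$ be their levels. The token of
$y$ that starts at $\en(a)$ has input priority at least $h$ and lies within $a'$, so
$h'>h$. But then the maximal run $a'$ contains $a$, which contradicts $\st(a)<\st(a')$.

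Now let $a,a'\in A_t$ and $a+j\ch a'$. By (C5), both tokens start in $(t,t+1)$, so
$j\le0$. We have just excluded $j=0$. Hence $j<0$, and $a'$ lies in an earlier row than
$a$. The tokens of $A_t$ lie in at most two rows, so the entanglement is at most $2$.
\end{proof}

\begin{corollary}
No algorithm that solves future TP for hierarchical domains, or the bounded-entanglement
problem, can be proved to terminate in Peano arithmetic. Neither problem has a reduction
in $\Fless$ to MTL satisfiability over finite words.
\end{corollary}

\begin{proof}
By strictness of the fast-growing hierarchy~\cite[Section~5]{Sch16}, an $\Feps$-hard
problem cannot be decided within a time bound in $\Fless$. The provably total computable
functions of Peano arithmetic belong to $\Fless$~\cite[Chapter~4]{SW12}. MTL
satisfiability over finite words is in $\mathbf F_{\omega^\omega}$~\cite[Section~6]{Sch16},
and $\Fless$ is closed under composition.
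\end{proof}

\section{Undecidability of future TP with unbounded chains}\label{sec:undec}

In this section, we show that, for local rules over a qualitative domain, bounded chains
are necessary for decidability as well as sufficient. A domain is \emph{qualitative} if
the intervals in its atoms and duration functions are among $[0,0]$, $[0,\infty)$ and
$(0,\infty)$, and its time-point atoms use only the constant $0$. The future plans of
such a domain are closed under increasing bijections of the non-negative reals. An
\emph{extension} of a domain is obtained by adding variables and rules. These need not be
qualitative, and the new rules may refer to the old variables.

\begin{theorem}\label{th:dich}
Fix a qualitative domain $P_0$ and a set $S$ of its values such that $P_0$ is $S$-local.
The future TP problem for the $S$-local extensions of $P_0$ is decidable if and only if
the chains of $S$-tokens in the future plans of $P_0$ have bounded length.
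\end{theorem}

\begin{proof}
A future plan of an extension restricts to a future plan of $P_0$. So, if the chains are
bounded, decidability follows from Proposition~\ref{pr:local} and Theorem~\ref{th:upper}.

Suppose that they are unbounded. We reduce from the halting problem for channel systems
$C$ \emph{without} superseding, which is undecidable~\cite{BZ83}. Call a script
\emph{exact} if $w^r=u^{r+1}$ for all $r<n$. An exact script gives a halting run without
superseding. Conversely, such a run of length $n$ gives an exact script: start with at
least $n$ blanks in each channel, and put each new message in the rightmost position of
its channel that has not yet been used. All rows of this script have the same length
$\ell$, which can be any sufficiently large integer.

Let $X$ be the set of variables of $P_0$. Take the union of $P_0$ and $P_C$, and let each
value of $y$ carry, in addition, a freely chosen \emph{annotation} in $X$. Add the
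following rules.
\begin{enumerate}
\item[(U1)] For every token $c$ of $y$ with annotation $x$, a token of $x$ starts at $\en(c)$.
\item[(U2)] For every token $a$ of $y$ outside the last row, there are $x\in X$, a token
$c$ of $y$ with annotation $x$, and an $S$-token $o$ of $x$ such that
\[
\st(c)-\st(a)\in[1,1],\qquad \st(o)-\st(a)\in[0,1],\qquad \en(o)-\en(a)\in[1,\infty).
\]
\end{enumerate}
The only new two-sided name is $o$, so this extension is $S$-local.

Consider a future plan of the extension. If a token $a$ had an intruder, the token $c$ of
(U2) would be one, and $\en(c)$ would lie in the interior of $o$. This contradicts (U1).
So there are no intruders, and the script is exact by Claim~\ref{cl:script}.

Conversely, take an exact script with $n$ rows of length $\ell\ge|X|$. At most $|X|$
tokens of a plan of $P_0$ are last on their timelines. Hence some future plan of $P_0$
has a chain $b_1\ch\dots\ch b_{n\ell}$ of $S$-tokens, none of which is last. Rescale time
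so that $\en(b_i)=i/\ell$ for all $i$. Let the $i$-th token $a_i$ of the script occupy
$[(i-1)/\ell,i/\ell]$, annotate it with the variable of $b_i$, and let $z$ run until time
$n+1$. Then (C1)--(C3) and (U1) hold.

For (U2) and the trigger $a_i$, choose $c=a_{i+\ell}$ and $o=b_{i+\ell}$. We have
$\en(o)=\en(a_i)+1$ and $\st(o)\le\en(b_{i+\ell-1})=\st(a_i)+1$. Moreover,
$\st(o)\ge\en(b_i)$. Otherwise the $\ell+1$ tokens $b_i,\dots,b_{i+\ell}$ would have a
common interior point, although they lie on at most $\ell$ timelines. Hence
$\st(o)\ge\st(a_i)$, and (U2) holds.
\end{proof}

For example, let $P_0$ have one variable, with all durations in $(0,\infty)$, and no
further rules. Then the problem is decidable exactly when the transition function has no
cycle within $S$. We finish by showing that each condition in the definition of
hierarchical domains is needed.

\begin{proposition}\label{pr:needed}
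Future TP for hierarchical domains becomes undecidable if (H2) is dropped, if (H3) is
dropped, or if $\en(o_0)+1$ is replaced by $\en(o_0)+2$ in the definition of locality.
\end{proposition}

\begin{proof}
For (H2), apply Theorem~\ref{th:dich} to one variable with a value in $S$ that is its own
successor. For (H3), apply it to two unsynchronized variables, each of which alternates
between a value in $S$ and a value outside $S$. In both cases all durations range over
$(0,\infty)$, and chains of $S$-tokens can be arbitrarily long.

For the last assertion, extend $P_C$ with the single level $x_1$ of
Section~\ref{sec:hard} and with two kinds of rules. First, for every token $c$ of $y$,
tokens of $x_1$ start at $\en(c)$ and at $\en(c)+1$. Second, for every token $a$ of $y$
outside the last row, some token $\on_1$ has the same endpoints as $a+1$ or as $a+2$. An
intruder of $a$ would force tokens of $x_1$ to start in the interiors of both $a+1$ and
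$a+2$. So every future plan spells an exact script.

Conversely, take an exact script with $n$ rows of odd length $\ell$. Give all tokens of
$y$ and $x_1$ the duration $1/\ell$, let $x_1$ alternate between $\on_1$ and $\off_1$
until time $n+2$, and let $z$ run until time $n+1$. The intervals of $a+1$ and $a+2$ are
tokens of $x_1$ at an odd distance from each other, so one of them has the value $\on_1$.
All rules are therefore satisfied.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

In this paper, we have shown that future TP over dense time is decidable for arbitrary
rules once the entanglement of plans is bounded. This gives a decidable syntactic class,
the hierarchical domains, which contains all domains with simple trigger rules. Both
problems are $\Feps$-complete. For local extensions of a fixed qualitative domain,
bounded chains are exactly the condition for decidability.

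Our lower bound uses an unbounded number of levels and entanglement $2$. We have not
determined the exact complexity for a fixed number of levels, or for entanglement at most
$1$. It also remains open whether there is a dichotomy like Theorem~\ref{th:dich} for
rules that are not local.

\end{document}
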